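# Exact Rates for Fitting Random Labels with Iterative Differentially Private Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far generalization bounds for iterative differentially private algorithms can be improved on randomly labelled data. He, Wang and Tao derive such bounds by composing the privacy guarantees of the iterations and converting the total into a generalization bound. We show that, with three or more classes, this method can be suboptimal even when both steps are carried out optimally. After $T$ iterations, each $(\varepsilon,\delta)$-differentially private, the least possible training error is $\Gamma^{T+o(T)}$, where

$$\Gamma=\max\left\{\frac{1-\delta}{\cosh(\varepsilon/2)},\ (1-2\delta)\frac{2u-1}{u^2}\right\},\qquad u=\frac{\sqrt{5+4e^\varepsilon}-1}{2}.$$

Optimal composition yields only the first term. The second is larger whenever $\delta$ is below an explicit threshold. We also characterize the exponent for every $f$-differential privacy guarantee. It lies between $8/9$ and $1$ times the exponent given by optimal composition, and both constants are sharp. For three classes and a bounded total budget, we compute the limiting optimal bound in closed form. Finally, we apply the results to stochastic gradient Langevin dynamics and federated learning.

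**Keywords:** differential privacy, generalization, composition, lower bounds.

## 1 Introduction

Fitting random labels is a standard test of whether a learning algorithm can memorize its sample [14]. With $m$ classes, every classifier has test error $1-1/m$ on such data. A generalization bound is therefore the same thing as a lower bound on the training error.

He, Wang and Tao [8] prove generalization bounds for iterative differentially private algorithms in two steps. A composition theorem bounds the privacy loss of the whole run, and a transfer theorem converts it into a generalization bound. For $\varepsilon$-private iterations, their argument shows that the training error on random labels cannot decay faster than $e^{-T\varepsilon\tanh(\varepsilon/2)}$, up to lower-order terms. Their PAC guarantees also assume that the training error does decay exponentially [8, Assumption 1].

This paper asks two questions: (1) what is the fastest decay that private iterations permit; and (2) can the two-step method find it?

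We first determine the exponent of the fastest decay. It is the same for every sample size and every $m\ge3$, and it is given by an optimization over private channels with three inputs. For $(\varepsilon,\delta)$-differential privacy, we solve this optimization in closed form. Our algorithm switches adaptively between binary and ternary randomized response, and it spends its $\delta$ on ruling out wrong answers.

We then measure what the two-step method loses. For small $\varepsilon$ and $\delta=0$, the exponent from [8] is about $\varepsilon^2/2$. Improving the two steps can lower it to $\varepsilon^2/8$, but no further. The true exponent is $\varepsilon^2/9$. This ratio of $8/9$ is the worst possible over all $f$-differential privacy guarantees. The loss arises because differential privacy compares two samples at a time, while iteration also constrains triples of samples.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4.1 gives the exact rates, and Section 4.2 compares them with composition. Section 5 treats the two applications considered in [8], and Section 6 concludes. Complete proofs are in the appendices.

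## 2 Background

The transfer from privacy to generalization was developed by Dwork et al. [7], Bassily et al. [3] and Jung et al. [9]. Bounds in terms of trade-off functions appear in [12], and related bounds on reconstruction attacks in [2]. Kairouz, Oh and Viswanath [11] proved the optimal composition theorem. Dong, Roth and Su [5] extended it to $f$-differential privacy and proved a central limit theorem for it.

Our problem is also related to coding with feedback. The closest earlier result is Berlekamp's zero-rate error exponent for the binary symmetric channel [4]. He showed that three messages are harder than two, and that further messages cost nothing in the exponent. Our lower bound adapts his idea of tracking three candidates before narrowing to two. Potential functions for feedback strategies go back to Zigangirov [15].

Nitinawarat, Atia and Veeravalli [13] bound error exponents for adaptively chosen experiments. Zong [16] recently characterized the feedback exponent of every finite memoryless channel at positive rates. In our problem the channel is chosen afresh at each step from an entire privacy class, and we evaluate the optimum over that class.

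Two further techniques are borrowed. The dual certificate in Appendix A.4 follows the linear programming view of local privacy in [10]. The verification argument in Appendix B.2 follows the differential equation method for prediction with expert advice [6].

## 3 Notations and Preliminaries

The sample is $S=\{(x_i,y_i)\}_{i=1}^N$. Features are uniform on $[0,1]$, labels are uniform on $\{1,\dots,m\}$, and all are independent. We use the zero-one loss, with expected risk $\mathcal R$ and empirical risk $\hat{\mathcal R}_S$. Every algorithm $\mathcal A$ then satisfies

$$\mathbb E\big[\mathcal R(\mathcal A(S))-\hat{\mathcal R}_S(\mathcal A(S))\big]=1-\frac1m-\mathbb E\,\hat{\mathcal R}_S(\mathcal A(S)).$$

Our lower bounds hold for any feature distribution. Two samples are neighbors if they differ in one example. All spaces are standard Borel, and $\Phi$ is the standard normal distribution function.

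**Definition 1 ($f$-Differential Privacy; cf. [5]).** The trade-off function of distributions $P,Q$ is

$$\mathcal T(P,Q)(\alpha)=\inf\{1-\mathbb E_Q\phi:\ 0\le\phi\le1,\ \mathbb E_P\phi\le\alpha\}.$$

An algorithm is $f$-private if $\mathcal T(\mathcal A(S),\mathcal A(S'))\ge f$ for all neighbors $S,S'$.

Throughout, $f$ is a symmetric trade-off function that is not identically zero. Both $(\varepsilon,\delta)$-differential privacy with $\delta<1$ and Gaussian differential privacy are special cases.

**Definition 2 (Iterative Algorithm; cf. [8]).** An iterative algorithm starts from a state $Y_0$ independent of $S$ and computes $Y_t=M_t(Y_{t-1},S)$ for $t=1,\dots,T$. Each $M_t(y,\cdot)$ is $f$-private, and the output classifier is a function of $Y_T$. The size of the state is unrestricted. We write $\mathrm{Err}_f(T)$ for the infimum of $\mathbb E\,\hat{\mathcal R}_S(\mathcal A(S))$ over these algorithms.

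Thus $1-1/m-\mathrm{Err}_f(T)$ is the best possible on-average generalization bound on this distribution.

Randomized response with parameter $\lambda\in[0,\infty]$ reports a bit truthfully with probability $1/(1+e^{-\lambda})$. Take any pair $P,Q$ with trade-off function $f$, and let $\nu_f$ be the law of $|\log(dP/dQ)|$ under $P$. Consider the mechanism that publishes $\lambda\sim\nu_f$ and then applies randomized response with parameter $\lambda$. By symmetry of $f$, its two output laws $P_f,Q_f$ again have trade-off function $f$. For $(\varepsilon,\delta)$-privacy, $\nu_f$ puts mass $1-\delta$ at $\varepsilon$ and mass $\delta$ at $\infty$.

**Lemma 1 (Blackwell's Theorem and Optimal Composition; cf. [5, 11]).** A pair has trade-off function at least $f$ if and only if it is the image of $(P_f,Q_f)$ under one randomized map. The two transcript laws of $n$ adaptively composed $f$-private steps are such an image of $(P_f^n,Q_f^n)$.

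We write $f^{\otimes n}=\mathcal T(P_f^n,Q_f^n)$. For $0<s<1$, put

$$B(s)=\int(dP_f)^s(dQ_f)^{1-s}=\mathbb E_{\lambda\sim\nu_f}\frac{\cosh((\frac12-s)\lambda)}{\cosh(\lambda/2)},$$

where the fraction is $0$ at $\lambda=\infty$. The Chernoff information of $f$ is $C(f)=-\log B(1/2)$.

**Definition 3 (Private Channel).** A channel with $n$ inputs is a list of $n$ distributions, called rows. It is $f$-private if every two rows have trade-off function at least $f$. We represent it by the random vector $k=(k_1,\dots,k_n)$ of row densities under a dominating probability law, so $\mathbb Ek_i=1$.

We write $k^w=\prod_i k_i^{w_i}$, with $0^0=1$. Expectations of functions homogeneous of degree one in $k$ do not depend on the dominating law. Let $W_n$ be the set of probability vectors in $\mathbb R^n$ with all coordinates at most $1/2$.

## 4 Optimal Bounds for Iterative Differentially Private Algorithms

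### 4.1 Bridging Training Error and Three-Input Channels

Taking the infimum over $f$-private channels with three inputs, define

$$\gamma_f(w)=\inf_k\mathbb E\,k^w,\qquad \Gamma_f=\sup_{w\in W_3}\gamma_f(w),\qquad K(f)=-\log\Gamma_f.$$

**Theorem 1 (Exact Rate).** For every $f$, every $N\ge1$ and every $m\ge3$,

$$\lim_{T\to\infty}-\frac1T\log\mathrm{Err}_f(T)=K(f).$$

For the guarantee studied in [8], the rate is explicit. Given $\varepsilon>0$, let $u>1$ solve $u^2+u=1+e^\varepsilon$, and set

$$\gamma_2=\frac1{\cosh(\varepsilon/2)},\qquad \gamma_3=\frac{2u-1}{u^2}.$$

**Theorem 2 (Exact Rate under $(\varepsilon,\delta)$-Differential Privacy).** Let $f$ describe $(\varepsilon,\delta)$-differential privacy, with $\varepsilon>0$ and $0\le\delta<1$. Then $\gamma_3>\gamma_2$ and

$$\Gamma_f=\max\{(1-\delta)\gamma_2,\ (1-2\delta)\gamma_3\}.$$

Moreover, for all $T,N\ge1$ and $m\ge3$,

$$\mathrm{Err}_f(T)\ge\tfrac13\,\Gamma_f^{\,T}\,e^{-\varepsilon(\sqrt T+2)}.$$

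Here $C(f)=-\log((1-\delta)\gamma_2)$. Hence $K(f)=C(f)$ exactly when

$$\delta\ge\delta^*(\varepsilon):=\frac{\gamma_3-\gamma_2}{2\gamma_3-\gamma_2}.$$

The threshold is positive for every $\varepsilon>0$, and $\delta^*(\varepsilon)\sim\varepsilon^2/72$ as $\varepsilon\to0$.

#### 4.1.1 Proof Skeleton

The proofs have four stages. Details are in Appendix A.

**Stage 1: Reduce learning to a guessing game.** A secret is uniform on $\{1,\dots,n\}$. A player observes it through $T$ adaptively chosen $f$-private channels and then guesses it. Let $G_n(T)$ be the infimum of the error probability.

**Lemma 2.** For $m\ge3$ and $J=m^NT^2$,

$$G_3(T)\le\mathrm{Err}_f(T)\le J\,G_J(T)+(N^2+1)e^{-T^2}.$$

**Stage 2: Prove the lower bound.** In expectation, each step retains at least a fraction $\gamma_f(w)$ of the $w$-weighted geometric mean of the three likelihoods. This alone does not force an error, since one candidate may be far ahead. We stop when the leader crosses a moving boundary, and apply optimal composition to the leader and the runner-up.

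**Lemma 3.** For every $w\in W_3$, $\liminf_{T}G_3(T)^{1/T}\ge\gamma_f(w)$.

**Stage 3: Construct a matching strategy.** A convex program assigns a weight to each candidate. The player splits the candidates into three groups of weight at most $1/2$ and applies a nearly optimal three-input channel.

**Lemma 4.** For every $\eta>0$ there is $A=A(f,\eta)$ such that $G_n(T)\le n^A(\Gamma_f+\eta)^T$ for all $n\ge3$ and all $T$.

**Stage 4: Evaluate $\Gamma_f$.** Three explicit mechanisms give an upper bound. A dual certificate matches it at the unequal weights $(a,a,1-2a)$, where $e^{a\varepsilon}=u$.

#### 4.1.2 Comparison with Existing Results

Take $\delta=0$. The proof of [8, Theorem 2] gives $\mathbb E\mathcal R\le e^{\varepsilon'}\mathbb E\hat{\mathcal R}_S+\delta'$ for an $(\varepsilon',\delta')$-private algorithm. For a small constant $\delta'$, composition gives $\varepsilon'=T\varepsilon\tanh(\varepsilon/2)+O(\sqrt T)$. This yields the first row below. A smaller exponent is a stronger generalization bound.

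| Bound | Exponent | As $\varepsilon\to0$ | At $\varepsilon=1$ |
|---|---|---|---|
| From He, Wang and Tao [8] | $\varepsilon\tanh(\varepsilon/2)$ | $\varepsilon^2/2$ | 0.462 |
| From optimal composition [5, 11] | $\log\cosh(\varepsilon/2)$ | $\varepsilon^2/8$ | 0.120 |
| Theorem 2, which is attained | $\log\frac{u^2}{2u-1}$ | $\varepsilon^2/9$ | 0.115 |

We compare with [8] only at $\delta=0$, because the formula for $\delta'$ in its Theorem 4 can fall below $1-(1-\delta)^T$. An iterator that publishes the sample with probability $\delta$ shows that no such value is valid.

A player restricted to binary randomized response has Berlekamp's exponent $\log\frac{\cosh(\varepsilon/2)}{\cosh(\varepsilon/6)}$ [4]. It is also asymptotic to $\varepsilon^2/9$ for small $\varepsilon$. However, it is strictly below our exponent for every $\varepsilon>0$, so general private algorithms beat it. For large $\varepsilon$ it grows as $\varepsilon/3$, while ours grows as $\varepsilon/2$.

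### 4.2 How Much Does Composition Lose?

The strongest privacy guarantee that a composition theorem can deliver is $f^{\otimes T}$. Let $\mathrm{Err}^{\otimes}_f(T)$ be the least expected training error among all $f^{\otimes T}$-private algorithms, iterative or not. This is the best lower bound that the two-step method can prove.

**Theorem 3 (Limit of the Two-Step Method).** For every $f$, $N\ge1$ and $m\ge3$,

$$\lim_{T\to\infty}-\frac1T\log\mathrm{Err}^{\otimes}_f(T)=C(f),\qquad\text{and}\qquad \frac89\,C(f)\le K(f)\le C(f).$$

The ratio $K/C$ tends to $8/9$ for pure differential privacy as $\varepsilon\to0$. It equals $1$ for Gaussian differential privacy.

We next consider the regime in which the total privacy loss stays bounded.

**Theorem 4 (Exact Bound at a Bounded Budget).** Let $m=3$, and let the iterations be $(\varepsilon,0)$-differentially private. If $T\to\infty$ and $\varepsilon\sqrt T\to\mu\in(0,\infty)$, then, uniformly in $N$,

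$$\mathrm{Err}_f(T)\longrightarrow\Phi\left(-\frac\mu2\right)+\frac13\,e^{-\mu^2/9}\,\Phi\left(\frac\mu6\right).$$

#### 4.2.1 Proof Skeleton

The proofs have three stages. Details are in Appendix B.

**Stage 1: Attain $C(f)$ without iterating.** One randomized response over a short list of classifiers is $f^{\otimes T}$-private and has exponent $C(f)$.

**Stage 2: Prove the factor $8/9$.** The closed form gives $\gamma_3\le\gamma_2^{8/9}$. Jensen's inequality extends this to every $f$.

**Stage 3: Solve the limiting control problem.** We write down its value function and verify it directly. The optimal strategy keeps asking whether the currently most likely label is correct.

#### 4.2.2 Comparison with Existing Results

A transfer theorem that uses only the privacy of the whole algorithm, as in [3, 7, 8, 9, 12], also applies to the algorithm of Stage 1. No such theorem can give an exponent below $C(f)$. For $\delta<\delta^*(\varepsilon)$, Theorem 2 therefore improves every lower bound on the training error obtained in this way by a factor exponential in $T$.

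In the regime of Theorem 4, the composed guarantee converges to $\mu$-Gaussian differential privacy [5]. Theorem 4 shows that this central limit theorem does not describe three labels. For $N=1$, adding standard Gaussian noise to the vertices of an equilateral triangle of side $\mu$ is $\mu$-Gaussian private. Its error is at most $2\Phi(-\mu/2)$, which for large $\mu$ is exponentially smaller than pure iterations allow.

As $\mu\to0$, the optimal generalization bound in Theorem 4 is asymptotic to $\frac\mu3\sqrt{8/(9\pi)}$. The constant $\sqrt{8/(9\pi)}$ is the one in the minimax regret for three experts [1].

## 5 Applications

### 5.1 Application in SGLD

Consider stochastic gradient Langevin dynamics (SGLD) as in [8, Algorithm 1]. Each step averages the gradients on a uniformly random set of $\tau$ examples and adds $\mathcal N(0,\sigma^2I)$ noise. The gradients have norm at most $L$ and may come from any surrogate loss.

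**Theorem 5.** Let $m\ge3$ and suppose that $c=(e^{4L^2/\sigma^2}-1)/(4N^2)<1$. For every batch size, model, regularizer and step-size schedule, SGLD on random labels satisfies

$$\mathbb E\,\hat{\mathcal R}_S(\mathcal A(S))\ge(1-c)^{T+o(T)}.$$

This application needs only the inequality $K(f)\le C(f)$.

**Remark 1.** Assumption 1 of [8] asks for $\hat{\mathcal R}_S\le\exp(-K_1T+K_2)$, with one $K_1>0$ for all large $N$ and $T$. For fixed $L$ and $\sigma$, Theorem 5 forces $K_1=O(N^{-2})$. The assumption therefore fails on random labels, however large the model is.

### 5.2 Application in Federated Learning

In [8, Algorithm 2], client updates are clipped to norm $L$, averaged, and perturbed by $\mathcal N(0,L^2\sigma^2I)$. With one example per client, Theorem 5 applies with $c=(e^{4/\sigma^2}-1)/(4N^2)$.

**Remark 2.** If all clients participate, each round is $2/(N\sigma)$-Gaussian private. Theorem 3 then gives $K(f)=C(f)=1/(2N^2\sigma^2)$. No argument based only on this per-round guarantee can improve that exponent.

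## 6 Conclusion

We determined the fastest rate at which private iterations can fit random labels with at least three classes. For $(\varepsilon,\delta)$-private iterations, composition followed by a transfer theorem finds this rate exactly when $\delta\ge\delta^*(\varepsilon)$. For any $f$, the true exponent is at least $8/9$ of the one that method can certify. Our constructions make no claim of computational efficiency, and we leave the bounded-budget limit open for $m\ge4$.

## Appendix A. Proofs of the Exact Rates

In the guessing game, expectations refer to the process that draws each output from the dominating law of the current channel. Let $p^{(t)}$ be the coordinatewise product of the first $t$ density vectors. Then $p^{(t)}_i$ is the likelihood of secret $i$, and the best guess errs with probability

$$\frac1n\,\mathbb E\Big[\sum_ip_i^{(T)}-\max_ip_i^{(T)}\Big].\tag{1}$$

Averaging over subsets of the secrets shows that $G_n(T)$ is nondecreasing in $n$.

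The three-input channel with row $i$ equal to $P_f$ and both other rows equal to $Q_f$ is $f$-private. This channel, together with Lemma 1 and data processing, gives

$$\gamma_f(w)\le B(w_i)\quad\text{if }w_i>0,\qquad \gamma_f(\tfrac12,\tfrac12,0)=B(\tfrac12).\tag{2}$$

The only points of $W_3$ with a zero coordinate are the permutations of $(\frac12,\frac12,0)$.

### A.1 Proof of Lemma 2

Fix $i$, and condition on everything in $S$ except $y_i$. The iterations become adaptively chosen $f$-private channels with input $y_i$. The prediction at $x_i$ is a guess, so it is wrong with probability at least $G_m(T)\ge G_3(T)$. Averaging over $i$ proves the lower bound.

For the upper bound, cut $[0,1]$ into $\lceil e^{T^2}\rceil$ equal cells. Let $Y_0$ consist of $J$ independent uniformly random labellings of the cells. Two features share a cell with probability at most $N^2e^{-T^2}$. If none do, the probability that no labelling fits $S$ is $(1-m^{-N})^J\le e^{-T^2}$.

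Let $j(S)$ be the index of the first labelling that fits, or $1$ if there is none. Run a guessing strategy on the secret $j(S)$, keep its history in the state, and output the guessed labelling. Each iteration is $f$-private because every two rows of its channel are. For each secret, the error probability is at most $J$ times the average over secrets. ∎

### A.2 Proof of Lemma 3

**Two candidates.** Fix $s\in(0,\frac12]$ and let $\ell=\log(dP_f/dQ_f)$. Under the probability law $(dP_f)^s(dQ_f)^{1-s}/B(s)$, write $-d_s$ and $v_s$ for the mean and variance of $\ell$. Both are finite because $B$ is finite on $(0,1)$. Also $d_s=-(\log B)'(s)\ge0$ and $d_{1/2}=0$.

For positive $\alpha,\beta$ we have $\min(\alpha,\beta)\ge\alpha^s\beta^{1-s}e^{-|\log(\alpha/\beta)|}$. Apply this to the densities, and use Jensen's inequality under the $n$-fold product of the law above. For $x,y>0$, this gives

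$$\int\min(x\,dP_f^n,\ y\,dQ_f^n)\ge x^sy^{1-s}B(s)^n\exp\Big(-\Big|\log\frac xy-nd_s\Big|-\sqrt{nv_s}\Big).\tag{3}$$

The left side cannot decrease under a randomized map. By Lemma 1, (3) therefore holds for the transcript laws of any $n$ adaptive $f$-private steps. In particular,

$$G_3(T)\ge G_2(T)\ge\tfrac12B(\tfrac12)^Te^{-\sqrt{Tv_{1/2}}}.\tag{4}$$

This proves the lemma when $w$ has a zero coordinate.

**Three candidates.** Suppose all $w_i>0$. Fix $\Lambda>0$, and define

$$\tilde k_i=\min\{k_i,\ e^\Lambda\min_jk_j\},\qquad\tilde\gamma=\inf_k\mathbb E\,\tilde k^w\le\gamma_f(w).$$

We claim that

$$3G_3(T)\ge\tilde\gamma^{\,T}e^{-c_T},\qquad c_T=\Lambda+\max_i\big(d_{w_i}+\sqrt{Tv_{w_i}}\big).\tag{5}$$

Assume $\tilde\gamma>0$, and fix a strategy. Let $q^{(t)}\le p^{(t)}$ be the product of the first $t$ clipped vectors $\tilde k$. Then $Z_t=(q^{(t)})^w\tilde\gamma^{-t}$ is a submartingale with $Z_0=1$. The vector $q^{(t)}$ is either zero or strictly positive. When it is positive, put

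$$X_i(t)=\log\frac{q^{(t)}_i}{\max_{j\ne i}q^{(t)}_j}-(T-t)\,d_{w_i}.$$

Let $\rho$ be the first time at which $q^{(t)}=0$ or some $X_i(t)\ge0$. At time $T$ a largest coordinate qualifies, so $\rho\le T$.

Suppose $q=q^{(\rho)}$ is positive, and choose $i$ with $X_i(\rho)\ge0$. We have $X_i(0)\le0$, and one step raises $X_i$ by at most $\Lambda+d_{w_i}$. Hence

$$0\le X_i(\rho)\le\Lambda+d_{w_i}.$$

Let $j\ne i$ index the larger remaining coordinate, so that $q_i^{w_i}q_j^{1-w_i}\ge q^w$. The bracket in (1) is at least $\min(p_i^{(T)},p_j^{(T)})$. Apply (3) to the remaining $T-\rho$ steps, with $s=w_i$, $x=q_i$ and $y=q_j$. By (2), the conditional expectation of the bracket given the history at time $\rho$ is at least

$$q^wB(w_i)^{T-\rho}e^{-c_T}\ge Z_\rho\,\tilde\gamma^{\,T}e^{-c_T}.$$

This bound is trivial when $q=0$. Optional stopping gives $\mathbb EZ_\rho\ge1$, which proves (5).

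Finally, $\tilde k\ne k$ implies $k^w\le e^{-\Lambda\min_iw_i}\max_ik_i$. Thus $\tilde\gamma\ge\gamma_f(w)-3e^{-\Lambda\min_iw_i}$. Take $T$-th roots in (5), let $T\to\infty$, and then let $\Lambda\to\infty$. ∎

### A.3 Proofs of Lemma 4 and Theorem 1

**A finite family of channels.** For fixed $k\in[0,\infty)^3$, the map $v\mapsto k^v$ is upper semicontinuous on the probability simplex and bounded by $\sum_ik_i$. For each $v\in W_3$, choose an $f$-private channel with $\mathbb Ek^v<\Gamma_f+\eta/2$. By dominated convergence, the inequality persists when $k^v$ is replaced by its supremum over a small enough ball around $v$.

Cover the compact set $W_3$ by finitely many of the corresponding open balls of half the radius. We obtain $r>0$ and finitely many channels such that, for each $v\in W_3$, one of them satisfies

$$\mathbb E\sup_{\|v'-v\|_1\le r}k^{v'}\le\Gamma_f+\eta/2.\tag{6}$$

Here $v'$ ranges over the whole simplex. Choose $A>0$ with $3e^{-Ar^2/2}\le\eta/2$.

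**The potential.** With $H$ the Shannon entropy, define

$$U(p)=\max_{w\in W_n}p^we^{AH(w)}.$$

Then $U(1,\dots,1)=n^A$. Putting weight $1/2$ on the two largest coordinates shows that $U(p)$ is at least the second largest coordinate. So (1) is at most $\mathbb EU(p^{(T)})$.

If $U(p)=0$, at most one coordinate is positive, and the potential stays zero. Otherwise let $w$ be the maximizer. Entropy is $1$-strongly concave in the $\ell_1$ norm, so every $w'\in W_n$ satisfies

$$p^{w'}e^{AH(w')}\le U(p)\,e^{-A\|w'-w\|_1^2/2}.\tag{7}$$

If $w'$ puts weight on a zero coordinate of $p$, the left side is simply zero.

**The strategy.** Start with each candidate in its own group. While there are at least four groups, merge the two of least $w$-weight. Their combined weight is at most $1/2$. This ends with three groups whose weights form a vector $v\in W_3$. Apply the channel from (6) to the group of the secret.

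Let $p^+$ be the updated likelihood vector. Any $w'$ has group weights $v'$ with $\|v'-v\|_1\le\|w'-w\|_1$, and $(p^+)^{w'}=p^{w'}k^{v'}$. By (7),

$$U(p^+)\le U(p)\Big[\sup_{\|v'-v\|_1\le r}k^{v'}+e^{-Ar^2/2}(k_1+k_2+k_3)\Big].$$

Hence $\mathbb EU(p^+)\le(\Gamma_f+\eta)U(p)$. Iterating proves Lemma 4.

By (2), $\Gamma_f\ge B(1/2)>0$. Since $J$ is polynomial in $T$, Lemmas 2–4 give Theorem 1. ∎

### A.4 Proof of Theorem 2

Put $z=e^\varepsilon/u^2$, $a=(\log u)/\varepsilon$ and $w^*=(a,a,1-2a)$. The identity $e^\varepsilon=u^2+u-1$ gives

$$z-1=\frac{u-1}{u^2}>0,\qquad u-z=\frac{(u-1)^2(u+1)}{u^2}>0.$$

Therefore $1/3<a<1/2$. The same identity gives

$$\gamma_3=\frac{u+uz}{1+e^\varepsilon}=\frac{2u+z}{2+e^\varepsilon}=u+z-uz=1-\frac{(u-1)^2}{u^2}.\tag{8}$$

Let $b(s)=(e^{s\varepsilon}+e^{(1-s)\varepsilon})/(1+e^\varepsilon)$, which is strictly decreasing on $[0,1/2]$. Then $b(1/3)>b(a)=\gamma_3>b(1/2)=\gamma_2$.

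**Upper bound for $\delta=0$.** Let $w\in W_3$ have largest coordinate $w_1$.

- If $w_1\ge a$, apply binary randomized response to the question whether the input is $1$. Then $\mathbb Ek^w=b(w_1)\le\gamma_3$.
- If $w_1<a$, output the input with probability $e^\varepsilon/(2+e^\varepsilon)$, and each other value with probability $1/(2+e^\varepsilon)$. Then $\mathbb Ek^w=\sum_ie^{\varepsilon w_i}/(2+e^\varepsilon)$. This is convex in $w$, and $w$ lies in the triangle spanned by the permutations of $w^*$. By (8), it is at most $\gamma_3$.

**Upper bound for $\delta>0$.** Suppose all $w_i>0$. With probability $\min(1,2\delta)$, announce a uniformly random one of the two values that the input is not. Otherwise use the pure channel above, with a separate output alphabet.

Any two rows of the announcement are at total variation distance $1/2$, so the mixture is $(\varepsilon,\delta)$-private. Every announcement has $k^w=0$. Hence $\gamma_f(w)\le(1-2\delta)_+\gamma_3$. At the remaining points of $W_3$, (2) gives the value $(1-\delta)\gamma_2$.

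**Lower bound.** Define

$$\alpha=\frac{(u-\gamma_3,\ u-\gamma_3,\ z-\gamma_3)}{e^\varepsilon-1}.$$

Its coordinates are positive, and by (8) they sum to $\gamma_3$. We claim that

$$k^{w^*}\ge\langle\alpha,k\rangle\qquad\text{for all }k\in[1,e^\varepsilon]^3.\tag{9}$$

The left side is concave, so it suffices to check the vertices. Let $I$ be the set of coordinates equal to $e^\varepsilon$.

| $I$ | $k^{w^*}$ | $\langle\alpha,k\rangle$ |
|---|---|---|
| $\emptyset$ | $1$ | $\gamma_3$ |
| $\{1\}$ or $\{2\}$ | $u$ | $u$ |
| $\{3\}$ | $z$ | $z$ |
| $\{1,3\}$ or $\{2,3\}$ | $uz$ | $u+z-\gamma_3=uz$ |
| $\{1,2\}$ | $u^2$ | $2u-\gamma_3$ |
| $\{1,2,3\}$ | $e^\varepsilon$ | $e^\varepsilon\gamma_3$ |

The fifth row holds because $1-\gamma_3\le(u-1)^2$. The others are immediate.

Now take any $(\varepsilon,\delta)$-private channel, and clip it as in Appendix A.2 with $\Lambda=\varepsilon$. By homogeneity, (9) applies to $\tilde k$. Privacy gives

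$$\mathbb E\tilde k_i\ge1-\sum_{j\ne i}\mathbb E(k_i-e^\varepsilon k_j)_+\ge1-2\delta.$$

Thus $\gamma_f(w^*)\ge\tilde\gamma\ge(1-2\delta)\gamma_3$, which proves the formula for $\Gamma_f$.

For this $f$ we have $d_s\le\varepsilon$ and $v_s\le\varepsilon^2$. The finite-$T$ bound follows from Lemma 2 and either (4) or (5), according to which term attains the maximum. ∎

## Appendix B. Proofs of the Comparisons with Composition

### B.1 Proof of Theorem 3

**The two-step exponent.** Let $\theta=\frac12\int\min(dP_f^T,dQ_f^T)$. By (3) and $\min(x,y)\le\sqrt{xy}$, we have $\theta=e^{-TC(f)+o(T)}$.

For an $f^{\otimes T}$-private algorithm, condition as in Appendix A.1. The error averaged over any two values of $y_i$ is at least $\theta$. Hence $\mathrm{Err}_f^\otimes(T)\ge\theta$.

Conversely, consider the likelihood test between $P_f^T$ and $Q_f^T$, with ties broken by a fair coin. By symmetry, both of its error probabilities equal $\theta$. Its output is thus randomized response with parameter $\varepsilon'=\log((1-\theta)/\theta)$. By Lemma 1, every $(\varepsilon',0)$-private algorithm is $f^{\otimes T}$-private.

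Take the $J$ labellings of Appendix A.1. Output one at random, giving weight $1-\theta$ to $j(S)$ and weight $\theta$ to each other index. This algorithm is $(\varepsilon',0)$-private. Its expected training error is at most $J\theta+(N^2+1)e^{-T^2}$, which proves the limit.

**The factor $8/9$.** The inequality $K\le C$ follows from (2). For the other inequality, regard $\gamma_2$ and $\gamma_3$ as functions of $u\ge1$. Both equal $1$ at $u=1$, and

$$\frac{d}{du}\log\frac1{\gamma_3}=\frac{2(u-1)}{u(2u-1)},\qquad \frac{d}{du}\log\frac1{\gamma_2}=\frac{(2u+1)(u-1)(u+2)}{2u(u+1)(u^2+u-1)}.$$

Nine times the first derivative is at least eight times the second, because

$$9(u+1)(u^2+u-1)-2(4u^2-1)(u+2)=(u-1)(u^2+3u+5)\ge0.$$

Therefore $\gamma_3\le\gamma_2^{8/9}$.

For general $f$ and $w\in W_3$, publish $\lambda\sim\nu_f$ and use the pure channel of Appendix A.4 with parameter $\lambda$. Reveal nothing further if $\lambda=0$. Reveal the input if $\lambda=\infty$, in which case $k^w=0$. By Lemma 1 this channel is $f$-private. Jensen's inequality gives

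$$\gamma_f(w)\le\mathbb E\cosh(\lambda/2)^{-8/9}\le B(1/2)^{8/9}.$$

Hence $K\ge\frac89C$.

**Sharpness.** For pure privacy and $\varepsilon\to0$, we have $u-1\sim\varepsilon/3$. By (8), $K\sim\varepsilon^2/9$, while $C\sim\varepsilon^2/8$.

For $\mu$-Gaussian privacy, $C=\mu^2/8$. Take three Gaussians with identity covariance and means at pairwise distance $\mu$. Every $w\in W_3$ has $\|w\|_2^2\le1/2$, so

$$\mathbb Ek^w=\exp\big(-\tfrac{\mu^2}{4}(1-\|w\|_2^2)\big)\le e^{-\mu^2/8}.$$

Thus $K=C$. ∎

### B.2 Proof of Theorem 4

**The value function.** For $t>0$, define

$$g(r)=\frac{e^{-r^2/(2t)-t/8}}{\sqrt{2\pi t}},\qquad I_c(r)=\int_0^\infty e^{cx}g(r+x)\,dx=e^{-cr+c^2t/2-t/8}\,\Phi\Big(c\sqrt t-\frac r{\sqrt t}\Big).$$

With primes denoting derivatives in $r$,

$$I_c'=-g-cI_c,\qquad\partial_tI_c=\tfrac12I_c''-\tfrac18I_c.\tag{10}$$

Set $F=I_{1/2}-I_{-1/2}$ and $D=I_{1/2}-I_{1/6}$. For $p_1\ge p_2\ge p_3>0$, let $r=\log(p_1/p_2)$ and $\bar r=\log(p_1p_2/p_3^2)$, so that $0\le r\le\bar r$. Define

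$$V(p,t)=p_1+\sqrt{p_1p_2}\,\big[F(r)+D(\bar r)\big].$$

Extend $V$ symmetrically to all positive $p$. It is homogeneous of degree one, and substitution gives

$$1-\tfrac13V((1,1,1),\mu^2)=\Phi(-\mu/2)+\tfrac13e^{-\mu^2/9}\Phi(\mu/6).\tag{11}$$

**Smoothness.** Write $\partial_i$ for the derivative in $\log p_i$. From (10),

$$F'=-\tfrac12(I_{1/2}+I_{-1/2}),\qquad D'=-\tfrac12I_{1/2}+\tfrac16I_{1/6}.$$

In particular, $F'(0)=-1/2$. On the two boundaries of the ordered region, we get

$$\begin{aligned}(\partial_1-\partial_2)V&=p_1\,[1+2F'(0)]=0&&\text{when }p_1=p_2,\\(\partial_2-\partial_3)V&=\sqrt{p_1p_2}\,\big[\tfrac12(F+D)-F'+3D'\big]=0&&\text{when }p_2=p_3.\end{aligned}$$

The normal derivatives vanish, so the symmetric extension is $C^2$ in $p$ and piecewise smooth.

In the ordered region, each term of $V$ is one of $p_1,p_2,p_3,(p_1p_2p_3)^{1/3}e^{-t/9}$, multiplied by a constant or by $\pm\Phi$ of an affine function of $\log p$. So for $t$ in a compact subset of $(0,\infty)$, all derivatives in $(\log p,t)$ of order at most three are $O(\|p\|_1)$ on each piece.

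**The differential inequality.** Let $\mathcal L_i=\frac12(\partial_i^2-\partial_i)=\frac12p_i^2\,\partial^2/\partial p_i^2$. By (10), $F''=g+\frac14F$ and $D''=\frac13g+\frac14I_{1/2}-\frac1{36}I_{1/6}$. In the ordered region, it follows that

$$\begin{aligned}\partial_tV=\mathcal L_1V=\mathcal L_2V&=\sqrt{p_1p_2}\,\big[\tfrac12g(r)+\tfrac16g(\bar r)+\tfrac19I_{1/6}(\bar r)\big],\\ \mathcal L_3V&=\sqrt{p_1p_2}\,\big[\tfrac23g(\bar r)+\tfrac19I_{1/6}(\bar r)\big].\end{aligned}$$

Since $g(r)\ge g(\bar r)$, we obtain

$$0\le\mathcal L_iV\le\partial_tV\quad\text{for all }i,\tag{12}$$

with equality on the right for a largest coordinate.

Also $0\le\partial_tV\le(1+t^{-1/2})\max_ip_i$, and $V\to\max_ip_i$ as $t\to0$. Therefore

$$0\le V(p,t)-\max_ip_i\le3\sqrt t\,\|p\|_1\qquad(t\le1).\tag{13}$$

**One iteration.** Represent an $(\varepsilon,0)$-private channel relative to the average of its rows, and put $\xi=k-\mathbf 1$. Then $\mathbb E\xi=0$. Both $\|\xi\|_\infty$ and $\max_i\xi_i-\min_i\xi_i$ are at most $e^\varepsilon-1$. Writing $pk$ for the coordinatewise product, Taylor's theorem gives

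$$\mathbb EV(pk,t)=V(p,t)+\mathbb EQ(\xi)+O(\varepsilon^3\|p\|_1),\qquad Q(\xi)=\frac12\sum_{i,j}p_ip_j\frac{\partial^2V}{\partial p_i\partial p_j}\,\xi_i\xi_j.$$

By homogeneity of $V$, adding a multiple of $\mathbf 1$ to $\xi$ does not change $Q$. For the basis vectors, $Q(e_i)=\mathcal L_iV\ge0$, so $Q$ is convex in each coordinate. Its maximum on $[0,1]^3$ is thus attained at a vertex. Modulo $\mathbf 1$, each vertex is $0$ or $\pm e_i$. By (12), $Q(\xi)\le(e^\varepsilon-1)^2\,\partial_tV$, and hence

$$\mathbb EV(pk,t)\le V(p,t+\varepsilon^2)+O(\varepsilon^3\|p\|_1).\tag{14}$$

Suppose the channel is randomized response to the question whether the secret equals a most likely label $i$. Then $\xi=(\pm\varepsilon+O(\varepsilon^2))e_i$ modulo $\mathbf 1$, and (14) holds with equality.

**Summing the iterations.** Fix $t_0\in(0,1]$. Since $\mathbb E\|p^{(t)}\|_1=3$, iterating (14) gives

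$$\mathbb EV(p^{(T)},t_0)\le V((1,1,1),\,t_0+T\varepsilon^2)+O(T\varepsilon^3)$$

for every strategy, with equality for the strategy just described. The implied constant depends only on $t_0$ and $\mu$, and $T\varepsilon^3\to0$. Let $T\to\infty$ and then $t_0\to0$. By (1) and (13), $G_3(T)$ converges to (11), and this strategy attains the limit. Lemma 2 now gives the lower bound on $\mathrm{Err}_f(T)$.

**A learner for every $N$.** Cut $[0,1]$ into $NT$ equal cells. Run a separate copy of the strategy in each cell, with parameter $\varepsilon_0=\log(2e^{\varepsilon/2}-1)\le\varepsilon$. A cell containing exactly one example answers about that example's label. Every other cell answers with a fair coin. The output classifier assigns each cell its final guess.

Replacing an example by one in the same cell changes the output probabilities of an iteration by a factor of at most $e^{\varepsilon_0}$. Otherwise two cells are affected. Each of them either is unchanged or switches between a fair coin and randomized response. One switch costs a factor of at most $(1+e^{\varepsilon_0})/2=e^{\varepsilon/2}$. Every iteration is therefore $(\varepsilon,0)$-private.

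A given example shares its cell with probability at most $1/T$. If it is alone, it is misclassified with the error probability of the guessing strategy. Since $T\varepsilon_0^2\to\mu^2$, the expected training error converges to (11), uniformly in $N$. ∎

## Appendix C. Applications

### C.1 Proof of Theorem 5

Put $\pi=\tau/N$ and $\mu=2L/(\tau\sigma)$. On a fixed minibatch, one update is $\mu$-Gaussian private. Let $Q=\mathcal N(0,1)$ and $P=(1-\pi)Q+\pi\mathcal N(\mu,1)$.

By the subsampling theorem of [5], the update on a random minibatch is $f$-private for the following symmetric $f$. It agrees with $\mathcal T(Q,P)$ where the slope is below $-1$, and it is completed by reflection and a segment of slope $-1$. Equivalently, likelihood ratios above $1$ have the same law for $(P_f,Q_f)$ as for $(P,Q)$.

Write $R=dP/dQ$. Symmetry and the inequality $\sqrt R-1\le(R-1)/2$ give

$$1-B(\tfrac12)=\mathbb E_Q\big[(\sqrt R-1)_+^2\big]\le\tfrac14\,\mathbb E_Q(R-1)^2=\frac{\tau^2}{4N^2}\big(e^{\mu^2}-1\big)\le c.$$

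The last step uses $\tau^2(e^{x/\tau^2}-1)\le e^x-1$, which follows from convexity. By (2), $\Gamma_f\ge B(1/2)\ge1-c$, and Theorem 1 gives the claim. ∎
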